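# SignSweep: Dimension-Free Convergence from Gradient Signs and the Exact Price of Coordinate-Wise Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam, AMSGrad and signSGD normalize the gradient coordinate by coordinate, and their worst-case guarantees exceed those of gradient descent by a power of the dimension $d$. We study whether this loss is a necessary cost of normalization. For smooth convex stochastic optimization in high dimension, we show that the minimax error over *all* coordinate-wise scale-invariant methods is $\Theta(\min\{LR^2,\ dLR^2/T^2+\sigma R\sqrt{d/T}\})$. Normalization therefore acts exactly as if the distance $R$ to the solution were multiplied by $\sqrt d$. We then propose SignSweep, a method that sees only the signs of the partial derivatives. On convex functions with bounded level sets, its query complexity is polylogarithmic in $d$. On general convex functions, it reaches stationarity with a factor $\tilde O(\sqrt d)$, and this exponent is optimal. On nonconvex functions, it lowers the factor $d$ of signSGD to $d^{3/4}$, also when the signs come from stochastic or zeroth-order estimates.

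## 1 Introduction

Adaptive methods such as AdaGrad, Adam and AMSGrad [2–4] divide each gradient coordinate by a running estimate of its size. The extreme case is signSGD [5], which keeps only the sign. Both ideas have been carried over to zeroth-order (ZO) optimization, giving ZO-signSGD [6] and ZO-AdaMM [1].

The analysis of ZO-AdaMM contains two dimension factors. One comes from gradient estimation. The other is already present with exact gradients, and Chen et al. [1] attribute it to coordinate-wise normalization. For signs, its origin is easy to see. A step of size $h$ in every coordinate may gain only $h\|\nabla f\|_2$ and may lose $Lh^2d/2$ to curvature. The resulting iteration bound is $d$ times that of gradient descent.

This argument concerns one algorithm and one proof. We ask what *any* method must pay for discarding the relative scale of the coordinates.

**Contributions.** The answer depends sharply on the function class.

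- *Exact price.* We determine the minimax rate of coordinate-wise scale-invariant methods for smooth convex stochastic optimization (Theorem 4). The lower bound allows arbitrary momentum, memory and randomization.
- *Dimension-free rates.* Signs alone minimize a strongly convex function with condition number $\kappa$ in $\tilde O(\kappa^{3/2}\log(1/\epsilon))$ queries. Bounded level sets already suffice to remove every polynomial factor in $d$ (Theorem 3). No magnitudes, function values or error feedback are used.
- *Stationary points.* With signs alone, the optimal dimension exponent at fixed accuracy is exactly $1/2$ for convex functions (Proposition 1 and Theorem 2). For nonconvex functions it is at most $3/4$ (Theorem 1).

**Related work.** Analyses of sign descent [5–8] use coordinate-wise or $\ell_\infty$ smoothness, which costs a factor $d$ under Euclidean smoothness. Their nonconvex guarantees control $\|\nabla f\|_1$. Our improvements concern the Euclidean norm, which is used in the comparison of [1]. Error feedback [9] needs the uncompressed gradient. Anikin et al. [11] study classes on which sign-based box splitting succeeds. Oracles that reveal chosen bits [12] or compare arbitrary points [13] can recover the gradient direction, which coordinate signs do not determine. We know of no earlier sign-only guarantee that is sublinear in $d$ for the classes studied here.

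Scale invariance was isolated as a design principle in [14, 15]. Lower bounds such as [16] treat particular update rules rather than the whole invariant class. The *upper* bound in Theorem 4 follows from known adaptive acceleration arguments [17–19].

Several ingredients are borrowed. Undoing a coordinate's step after a sign change comes from Rprop [10]. Random evaluation along a segment appears in [23, 24], and our maximal inequality uses Rademacher–Menshov chaining. The hard instances build on smoothed maxima [22] and on rare large stochastic gradients [21].

## 2 Preliminaries: Normalized Methods and the Sign Oracle

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $0$. Throughout, $\|\cdot\|$ is the Euclidean norm, $f^*=\inf f$, and $c>0$ is a universal constant. Methods know the problem parameters.

A first-order method chooses each query, and its output $\hat x$, as a measurable function of a random seed and the previous gradient replies $\hat g_1,\hat g_2,\ldots$. It is **normalized** if, for every positive diagonal matrix $D$, replacing all replies $\hat g_t$ by $D\hat g_t$ changes none of these choices. This class contains signSGD with or without momentum, and Rprop. It also contains AdaGrad, Adam and AMSGrad with zero initial accumulators and no stabilizing constant.

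A **sign oracle** returns

$$\operatorname{sign}(\nabla f(z)+\zeta),\qquad \mathbb E[\|\zeta\|^2\mid \text{past},z]\le\nu^2. \tag{1}$$

The error $\zeta$ may be biased. The oracle is *exact* if $\nu=0$. Every method that uses only signs is normalized.

For convex $f$ with $L$-Lipschitz gradient, we use the standard inequality

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L}. \tag{2}$$

## 3 From Sign Descent to SignSweep

SignSweep runs Algorithm 1 repeatedly, producing points $x_0=0,x_1,x_2,\ldots$. We write $s_A$ for the vector that equals $s$ on $A$ and vanishes elsewhere.

> **Algorithm 1: one sweep from $x$**
>
> **Input:** number of phases $P$, steps per phase $n$, and either rule N with step $h$ or rule C with radius $\rho$.
>
> Query the sign vector $s$ at $x$. Set $y=x$ and $S=\{j:s_j\ne0\}$. The operation $\mathrm{Fail}(z)$ queries $z$ and returns those $j\in S$ whose reported sign differs from $s_j$.
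>
> **For** each of the $P$ phases, as long as $S\ne\emptyset$:
>
> 1. Under rule C, set $h=\rho/\sqrt{|S|}$ for this phase.
> 2. Repeat $n$ times:
>    - **Rule N.** Draw $\tau\sim U[0,1]$ and set $F=\mathrm{Fail}(y-\tau hs_S)$. Draw $\tau'\sim U[0,\tau]$ and set $F'=\mathrm{Fail}(y-\tau'hs_S-hs_F)$. Set $y\leftarrow y-\tau hs_S$.
>    - **Rule C.** Set $F=\mathrm{Fail}(y-hs_S)$, then $y\leftarrow y-hs_{S\setminus F}$, then $F'=\mathrm{Fail}(y)\setminus F$.
>    - Under either rule, set $S\leftarrow S\setminus(F\cup F')$.
>
> **Return** $x^+=y$.

A sweep uses at most $2nP+1$ queries. Rule N is for nonconvex functions and rule C is for convex functions.

**Motivation and rationale behind SignSweep.** Sign descent may pay $Lh^2$ for every coordinate in every step. SignSweep freezes a coordinate at its first sign change, and the second query ensures that only newly frozen coordinates are charged. Each coordinate therefore pays once per sweep. Under rule C, the remaining coordinates also take longer steps as the active set $S$ shrinks.

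**Why is SignSweep difficult to analyze?** The method cannot tell a large partial derivative from a negligible one, so it may freeze the coordinates that matter. Different coordinates fail at different times, and a bound on the gradient change at each single time does not exclude this. Without convexity, correct signs at both ends of a step do not even imply descent.

## 4 Convergence Analysis of SignSweep for Nonconvex Optimization

We use the following assumptions.

**A1:** $\nabla f$ is $L$-Lipschitz.

**A2:** $f(0)-f^*\le\Delta$.

### 4.1 A dimension factor that no normalized method avoids

**Proposition 1.** *Let $d\ge8$ and $1\le T\le d/(128\ln d)$. Fix a normalized method that makes $T$ exact gradient queries.*

*(a) There is a convex $f$ satisfying A1, with a minimizer of norm at most $R$, such that with probability at least $1/2$,*
$$f(\hat x)-f^*\ge cLR^2\min\{1,d/T^2\}.$$

*(b) There is a convex $f$ satisfying A1–A2 such that with probability at least $1/2$,*
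$$\|\nabla f(\hat x)\|\ge c\sqrt{L\Delta}\,\min\{1,\sqrt d/T\}.$$

*See Appendix A.1 for proof.* The instance has one important coordinate and $d-1$ decoys that look identical to it after normalization. A smoothed maximum penalizes moving them all. Each query exposes only about $d/T$ new coordinates.

### 4.2 Unconstrained nonconvex optimization

We first bound the progress of one sweep. *See Appendix B for proof.*

**Proposition 2.** *Under A1 and (1), a sweep with rule N, $P=1$ and $n\le d$ satisfies*
$$\mathbb E f(x^+)\le f(x)-\frac{nh}{2}\Big(\|\nabla f(x)\|-3Lnh\sqrt d-10\sqrt d\,\nu\Big)+2Lh^2d.$$

The term $Lh^2d$ appears once for $n$ steps. Balancing it against the drift of the gradient gives $n\approx d^{1/4}$.

**Theorem 1.** *Suppose that A1–A2 and (1) hold. Run $M$ sweeps with rule N, $P=1$, $n=\lceil d^{1/4}\rceil$ and $h^2=\Delta/(5Ld^{3/4}Mn)$. Let $T=M(2n+1)$, and draw $\hat x$ uniformly from $x_0,\ldots,x_{M-1}$. Then*
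$$\mathbb E\|\nabla f(\hat x)\|\le16\,d^{3/8}\sqrt{L\Delta/T}+10\sqrt d\,\nu.$$

Thus $O(d^{3/4}L\Delta/\epsilon^2)$ exact sign queries suffice for expected gradient norm $\epsilon\le\sqrt{L\Delta}$. The usual analysis of signSGD gives $O(\sqrt{dL\Delta/T}+\sqrt d\,\nu)$. The leading term improves polynomially, and the noise term has the same order.

## 5 Extended Analysis

**SignSweep for convex optimization.** From now on, SignSweep uses rule C and exact signs. We take $n\ge2$ to be a power of two and put $\Lambda=\log_2(2n)$. Convexity supplies the key fact: important coordinates cannot be frozen unless the objective decreases. *See Appendix C for the proofs of the next three results.*

**Proposition 3.** *Let $f$ be convex and satisfy A1. Put $\Gamma=f(x)-f(x^+)+PL\rho^2$. Every iterate $y$ of the sweep satisfies $f(y)\le f(x)+PL\rho^2/2$. Moreover:*

*(a) If the sweep ends with $S=\emptyset$, then $\|\nabla f(x)\|\le9\Lambda\sqrt{PL\Gamma}$.*

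*(b) If $P=1$ and $n\ge\sqrt d$, then $\|\nabla f(x)\|\le\Gamma/\rho+9\Lambda\sqrt{L\Gamma}$.*

*(c) If a phase keeps more than half of its active coordinates, its endpoints are more than $n\rho/\sqrt2$ apart. If $f$ is also $\mu$-strongly convex, then $\Gamma\ge\mu n^2\rho^2/32$.*

**Theorem 2.** *Let $f$ be convex and satisfy A1–A2. Take $P=1$ and $\rho^2=\Delta/(LM)$, and let $n$ be the least power of two with $n\ge\max\{2,\sqrt d\}$. Then*
$$\frac1M\sum_{k<M}\|\nabla f(x_k)\|\le14\Lambda\sqrt{L\Delta/M}.$$

The query complexity is $O(\sqrt d\log^2(2d)\,L\Delta/\epsilon^2)$. By Proposition 1(b), the exponent of $d$ is optimal at every sufficiently small fixed value of $\epsilon/\sqrt{L\Delta}$, even among all normalized methods.

**Removing the dimension.** The decoys in Proposition 1 can travel far while changing $f$ very little. If this is ruled out, every phase halves the active set or makes progress, and logarithmically many phases suffice.

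**Theorem 3.** *Let $f$ be convex and satisfy A1–A2. Let $\epsilon\le\Delta/2$ and $P=\lfloor\log_2d\rfloor+1$. With the deterministic schedules of Appendix C.3, SignSweep returns $\hat x$ with $f(\hat x)-f^*\le\epsilon$ within the following numbers of queries.*

*(a) If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$:*
$$O\big(\kappa^{3/2}P^{5/2}\log^2(2\kappa P)\log(\Delta/\epsilon)\big).$$

*(b) If $\{f\le f^*+2\Delta\}$ has diameter at most $\bar R$:*
$$O\big((L\bar R^2/\epsilon)^2P^3\log^3(2PL\bar R^2/\epsilon)\big).$$

**The minimax rate of normalized methods.** Consider convex functions that satisfy A1 and have a minimizer of norm at most $R$. The oracle returns unbiased gradients with $\mathbb E\|\hat g-\nabla f\|^2\le\sigma^2$. Let $\mathcal E_T$ be the smallest worst-case value of $\mathbb Ef(\hat x)-f^*$ over normalized methods with $T$ queries.

**Theorem 4.** *For $d\ge8$ and $1\le T\le d/(128\ln d)$,*
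$$\mathcal E_T=\Theta\Big(\min\Big\{LR^2,\ \frac{dLR^2}{T^2}+\sigma R\sqrt{\frac dT}\Big\}\Big).$$
*The upper bound and the lower bound $c\min\{LR^2,\sigma R\sqrt{d/T}\}$ hold for every $T\ge1$.*

*See Appendices A.2 and A.3 for proof.* Unrestricted methods attain $O(LR^2/T^2+\sigma R/\sqrt T)$ [20], so the price of normalization is the substitution $R\mapsto\sqrt dR$. By Theorem 3(b), with exact gradients a bound on the level set is far more useful to a normalized method than a bound on the distance to a minimizer.

**Comparison with other methods.** Table 1 collects the bounds.

*Table 1. Query complexity, omitting logarithmic factors. Lower bounds hold in the ranges stated above.*

| Class and target | Unrestricted methods | Sign descent | SignSweep | Lower bound, normalized methods |
|---|---|---|---|---|
| Nonconvex, gradient norm | $L\Delta/\epsilon^2$ | $dL\Delta/\epsilon^2$ | $d^{3/4}L\Delta/\epsilon^2$ | $\sqrt{dL\Delta}/\epsilon$ |
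| Convex, gradient norm | $\sqrt{L\Delta}/\epsilon$ | $dL\Delta/\epsilon^2$ | $\sqrt dL\Delta/\epsilon^2$ | $\sqrt{dL\Delta}/\epsilon$ |
| Bounded level set, value | $\sqrt{L\bar R^2/\epsilon}$ | $dL\bar R^2/\epsilon$ | $(L\bar R^2/\epsilon)^2$ | – |
| Strongly convex, value | $\sqrt\kappa$ | $d\kappa$ | $\kappa^{3/2}$ | – |
| Convex stochastic, value | $\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2$ | – | – | $\sqrt{dLR^2/\epsilon}+d\sigma^2R^2/\epsilon^2$ (tight) |

## 6 Applications to Black-Box Optimization

Model (1) permits bias, so Theorem 1 applies to any ZO gradient estimator with mean squared error at most $\nu^2$, including those of [1, 6]. It replaces the term $\sqrt{d/T}$ in the ZO-signSGD guarantee by $d^{3/8}/\sqrt T$, where $T$ counts gradient estimates.

It also applies when a black box reports only whether each coordinate perturbation helps. By A1, the signs of $f(z+re_j)-f(z)$ satisfy (1) with $\nu=Lr\sqrt d/2$. For $r\le\epsilon/(10Ld)$, SignSweep reaches expected gradient norm $\epsilon$ in $O(d^{3/4}L\Delta/\epsilon^2)$ rounds of such comparisons.

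## 7 Conclusion

Coordinate-wise normalization has an unavoidable cost, which Theorem 4 determines for smooth convex stochastic optimization. The factor $d$ in the analysis of sign descent is nevertheless avoidable. Signs alone reduce it to $d^{3/4}$ in general, to $\tilde\Theta(\sqrt d)$ under convexity, and to a polylogarithm under convexity with bounded level sets.

We have not determined the nonconvex exponent, which lies in $[1/2,3/4]$. We do not claim that the powers of $\kappa$ and $1/\epsilon$ in Theorems 2 and 3 are optimal, and those two theorems require exact signs.

# Appendix

## A Proofs for Normalized Methods

Let $H_r(t)$ equal $0$ for $t\le0$, $t^2/(2r)$ on $[0,r]$, and $t-r/2$ for $t\ge r$. This function is convex and nondecreasing. It satisfies $H_r(t)\ge t-r/2$ and $0\le H_r'\le1$, and $H_r'$ is $1/r$-Lipschitz.

### A.1 Proof of Proposition 1

Put
$$k=\lfloor d/(32T)\rfloor,\qquad \beta=\max\{1,2^{16}T^2/d\},\qquad \eta=1/(1000d).$$
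Then $k\ge3\ln d$ and $k\ge d/(64T)$, so $k^2\beta\ge16d$.

**The instance.** Let $b_1,\ldots,b_d$ be independent exponential variables with mean $\beta$. Let $i$ be an independent uniform index. Set $v_i=1$ and $v_j=\eta$ for $j\ne i$. Define
$$\Phi(x)=\max_{w\ge0,\ \|w\|_1\le2}\Big\{\langle w,x-b\rangle-\tfrac12\|w\|^2\Big\},\qquad \phi(x)=\Phi(x)-\langle v,x\rangle+b_i,\qquad f=H_{\beta/40}\circ\phi.$$

The function $\Phi$ is convex and $1$-smooth. Its gradient is the maximizer
$$w_j(x)=(x_j-b_j-\theta(x))_+,$$
where $\theta(x)\ge0$ is the least threshold for which $\|w\|_1\le2$. Substitution gives $\Phi=2\theta+\|w\|^2/2$.

Since $\|\nabla\phi\|\le4$, the function $f$ is convex with smoothness at most $1+640/\beta\le641$. It attains its minimum $0$ at $b_ie_i$, and $f(0)\le b_i$.

**A reference run.** Feed the method the replies $w(x)/\eta-\mathbf 1$, and count its output as query $T+1$. This run is independent of $i$. Call $j$ *exposed* once $w_j>0$ at some query.

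Condition on the seed, the exposure times and the values $b_j$ of the exposed coordinates so far. These data determine the past queries $x^t$ and thresholds $\theta_t$, because unexposed coordinates contribute nothing to a threshold. The only remaining constraints are
$$b_j\ge l_j:=\max\{0,\max_t(x_j^t-\theta_t)\}\qquad\text{for unexposed }j.$$
By memorylessness, the variables $b_j-l_j$ are conditionally independent exponentials with mean $\beta$. In particular, their densities are at most $1/\beta$.

Suppose the next query $x$ exposes more than $2k$ new coordinates. Fewer than $k$ of them have $w_j>2/k$. Hence $k+1$ previously unexposed values $x_j-b_j$ lie in an interval of length $2/k$. A union bound over the smallest of these values and the other $k$ bounds the probability by
$$d\binom dk\Big(\frac2{k\beta}\Big)^k\le d\Big(\frac{2ed}{k^2\beta}\Big)^k\le de^{-k}\le d^{-2}.$$
The expected total number of exposed coordinates is therefore at most $2k(T+1)+1\le d/4$.

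It follows that, with probability at least $1-\frac14-\frac3{20}=0.6$, all of the following hold at the end of the run:
$$i\text{ is unexposed},\qquad b_i-l_i\ge\beta/20,\qquad b_i\le3\beta,\qquad \eta\textstyle\sum_jb_j\le\beta/50. \tag{3}$$
The second and third events use the exponential law, and the fourth uses Markov's inequality.

**The true run.** Assume (3), and let $x$ be a query of the reference run. Then $x_i\le b_i+\theta-\beta/20$, and $x_j\le b_j+\theta+w_j$ for every $j$. Since $\|v\|_1\le2$ and $\Phi\ge2\theta$,
$$\phi(x)\ge\beta/20-\beta/50-2\eta\ge\beta/40.$$
Thus $\nabla f(x)=w(x)-v$. As $w_i(x)=0$,
$$\operatorname{diag}(v)^{-1}\nabla f(x)=w(x)/\eta-\mathbf 1.$$
By normalization and induction, the run on $f$ coincides with the reference run. Its output satisfies $f(\hat x)\ge\beta/80$ and $|\partial_if(\hat x)|=1$.

By averaging, some fixed $(b,i)$ with $b_i\le3\beta$ gives these bounds with probability at least $0.6$ over the seed.

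Finally, use $(L\ell^2/641)f(x/\ell)$ in place of $f$. Such a change of units preserves normalization. Taking $\ell=R/(3\beta)$ gives error at least $cLR^2/\beta$, which proves (a). Taking $\ell^2=641\Delta/(3L\beta)$ gives gradient norm at least $c\sqrt{L\Delta/\beta}$, which proves (b). $\square$

### A.2 Proof of Theorem 4: lower bound

By Proposition 1(a), it remains to prove the stochastic term for $\sigma>0$. Put
$$G=\min\{LR/2,\ \sigma\sqrt{d/(512T)}\},\qquad \eta=4/d,\qquad a=\eta G,\qquad \pi=1/(8T).$$
Define $\varphi(t)=GH_{G/L}(R-t)$ and $\omega(t)=aH_{a/L}(t)$. For a uniform index $i$, let
$$f_i(x)=\varphi(x_i)+\sum_{j\ne i}\omega(x_j).$$
This function is convex and $L$-smooth, with minimum $0$ at $Re_i$.

At each query, draw independent $\chi_j\sim\mathrm{Bernoulli}(\pi)$ for all $j$. The oracle returns $\hat g_i=\varphi'(x_i)$ and, for $j\ne i$,
$$\hat g_j=\eta\varphi'(x_j)+\frac{\chi_j}{\pi}\big(\omega'(x_j)-\eta\varphi'(x_j)\big). \tag{4}$$
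It is unbiased, with variance at most $4da^2/\pi=512TG^2/d\le\sigma^2$.

In the reference run, every coordinate returns (4) divided by $\eta$. This run is independent of $i$. With probability at least $7/8$, we have $\chi_i=0$ at all $T$ queries. On that event the true and reference replies differ by a fixed positive diagonal matrix, so the outputs coincide.

Fix the reference output $\hat x$. For all but at most $d/4+1$ indices $i$, at least $d/4$ other coordinates satisfy $\hat x_j\ge\hat x_i$. For these indices,
$$f_i(\hat x)\ge\varphi(\hat x_i)+\frac d4\omega(\hat x_i)\ge GR-\frac{G^2}{2L}-\frac{2G^2}{dL}\ge\frac{GR}2.$$
The true error is therefore at least $GR/2$ with probability at least $1-\frac18-\frac14-\frac1d\ge\frac12$. Hence $\mathcal E_T\ge GR/4$. $\square$

### A.3 Proof of Theorem 4: upper bound

The output $0$ has error at most $LR^2/2$, so we may assume $N:=T-1\ge1$. We combine [14] with [17, 19].

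**A scale-free learner.** Given scalar losses $\ell_t$ and hints $m_t$, put $\delta_t=|\ell_t-m_t|$ and $q_t=(\sum_{s\le t}\delta_s^2)^{1/2}$. Play
$$z_t\in\arg\min_{|z|\le R}\Big\{\Big(\sum_{s<t}\ell_s+m_t\Big)z+\frac{q_{t-1}}{2R}z^2\Big\},$$
breaking ties toward $0$. This rule is invariant under positive scaling of its inputs. The optimistic follow-the-regularized-leader inequality [25] states that, for $|u|\le R$,
$$\sum_t\ell_t(z_t-u)\le\frac{Rq_N}2+\sum_t\max_{|z|\le2R}\Big\{\delta_tz-\frac{q_{t-1}}{2R}z^2\Big\}.$$
Each nonzero summand is at most $\min\{2R\delta_t,R\delta_t^2/(2q_{t-1})\}\le3R\delta_t^2/q_t$. Since $\sum_t\delta_t^2/q_t\le2q_N$, the regret is at most $7Rq_N$.

**The method.** Let $A_t=t(t+1)/2$, $\bar z_0=0$ and $\bar z_t=A_t^{-1}\sum_{s\le t}sz_s$. Query $\hat g_t$ at $\bar z_t$ for $0\le t\le N$. Run the learner in every coordinate with $\ell_t=t\hat g_t$ and $m_t=t\hat g_{t-1}$, and output $\bar z_N$. This method is normalized.

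Write $g_t=\nabla f(\bar z_t)$ and $E_t=f(\bar z_t)-f^*$. Convexity, (2) and the identity $t(z_t-\bar z_t)=A_{t-1}(\bar z_t-\bar z_{t-1})$ give
$$A_tE_t-A_{t-1}E_{t-1}\le t\langle g_t,z_t-x^*\rangle-\frac{A_{t-1}}{2L}\|g_t-g_{t-1}\|^2.$$
By Cauchy–Schwarz, the total regret is at most $7R\sqrt d\,(\sum_tt^2\|\hat g_t-\hat g_{t-1}\|^2)^{1/2}$.

Put $Q=\sum_{t\ge2}t^2\|g_t-g_{t-1}\|^2$. We have $\|g_1-g_0\|\le LR\sqrt d$, and $A_{t-1}\ge t^2/4$ for $t\ge2$. Using unbiasedness and the triangle inequality,
$$A_N\mathbb EE_N\le\mathbb E\Big[7R\sqrt d\big(\sqrt Q+LR\sqrt d+2\sigma N^{3/2}\big)-\frac Q{8L}\Big]\le105\,dLR^2+14\sigma R\sqrt d\,N^{3/2}.$$
Dividing by $A_N\ge N^2/2$ completes the proof. $\square$

## B Proof for Nonconvex Optimization

In Appendices B and C we reflect coordinates so that $s_j=-1$ on the initial active set of the sweep. We write $g=\nabla f$, and $\mathbf 1_A$ for the indicator vector of $A$. An active coordinate then fails at $z$ exactly when $g_j(z)+\zeta_j\ge0$.

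### B.1 One step

Consider a step of rule N from $(y,S)$. Put
$$p(u)=y+uh\mathbf 1_S,\qquad q=p(\tau')+h\mathbf 1_F,\qquad J=\sum_{j\in S}(-g_j(q))_+.$$
The two queries are $p(\tau)$ and $q$, and the new iterate is $p(\tau)$.

**Lemma B1.** $\mathbb E[f(p(\tau))-f(y)]\le-h\,\mathbb E[\tau J]+2Lh^2\,\mathbb E|F\cup F'|+3h\sqrt d\,\nu$.

**Proof.** Let $\zeta^y,\zeta^p,\zeta^q$ be the oracle errors at $y$, $p(\tau)$ and $q$. Every $j\in S$ passed the query at $y$. Define the uphill force
$$U(u)=\sum_{j\in S}(g_j(p(u)))_+.$$
We follow the detour $y\to y+h\mathbf 1_F\to p(\tau)+h\mathbf 1_F\to p(\tau)$.

On the first leg, $g_j(y)\le|\zeta_j^y|$ for $j\in F$. Hence
$$f(y+h\mathbf 1_F)-f(y)\le h\|\zeta^y\|_1+\tfrac12Lh^2|F|. \tag{5}$$

A reported sign can be wrong only when $|g_j|\le|\zeta_j|$. Thus $\sum_{j\in F}g_j(p(\tau))\ge U(\tau)-\|\zeta^p\|_1$, and the third leg satisfies
$$f(p(\tau))-f(p(\tau)+h\mathbf 1_F)\le-hU(\tau)+h\|\zeta^p\|_1+\tfrac12Lh^2|F|. \tag{6}$$

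The change along the middle leg equals $\mathbb E_{\tau'}[\tau h\sum_{j\in S}g_j(q)]$. Coordinates in $S\setminus F'$ have $(g_j(q))_+\le|\zeta_j^q|$. On $F'$ we compare $q$ with $p(\tau')$, which lies at distance $h\sqrt{|F|}$. This gives
$$\sum_{j\in S}g_j(q)\le-J+U(\tau')+Lh\sqrt{|F||F'|}+\|\zeta^q\|_1. \tag{7}$$

Given $(y,S)$, the function $U$ is fixed and nonnegative, so
$$\mathbb E[\tau U(\tau')]=\mathbb E\int_0^\tau U\le\int_0^1U=\mathbb EU(\tau).$$
The uphill term in (7) is therefore cancelled in expectation by the one in (6). Add the three legs, and use $|F|+\sqrt{|F||F'|}\le2|F\cup F'|$ and $\mathbb E\|\zeta\|_1\le\sqrt d\,\nu$. $\square$

### B.2 Proof of Proposition 2

List the queried points in the order $x,q_1,p_1,\ldots,q_n,p_n$. Each step adds at most $3h\sqrt d$ to the length of this chain. Let $V_j$ be the sum of the absolute increments of $g_j$ along it. By A1 and the triangle inequality, $\|V\|\le3Lnh\sqrt d$.

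Let $Z_j$ be the largest value of $|\zeta_j|$ in the sweep. Then $\mathbb E\|Z\|\le\nu\sqrt{2n+1}\le2\sqrt d\,\nu$.

If $S$ is the active set at the start of step $t$, then for every $j$,
$$|g_j(x)|\le\mathbb 1\{j\in S\}(-g_j(q_t))_++V_j+Z_j. \tag{8}$$
There are three cases:

- If $s_j=0$ or $g_j(x)\ge0$, then $|g_j(x)|\le Z_j$.
- If $g_j(x)<0$ and $j\in S$, compare $x$ with $q_t$.
- Otherwise $j$ failed at an earlier query $z$, where $g_j(z)\ge-Z_j$. Compare $x$ with $z$.

Taking Euclidean norms in (8) yields $J_t\ge\|g(x)\|-3Lnh\sqrt d-\|Z\|$. Consequently,
$$\mathbb E[\tau_tJ_t]\ge\tfrac12\big(\|g(x)\|-3Lnh\sqrt d\big)-2\sqrt d\,\nu.$$
Sum Lemma B1 over the $n$ steps. The sets $F_t\cup F_t'$ are disjoint, so their sizes add up to at most $d$. $\square$

### B.3 Proof of Theorem 1

Summing Proposition 2 over $M$ sweeps gives
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2\Delta}{Mnh}+Lh\Big(3n\sqrt d+\frac{4d}n\Big)+10\sqrt d\,\nu.$$
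The bracket is at most $10d^{3/4}$. With the stated $h$, the first two terms total at most $4\sqrt{5L\Delta d^{3/4}/(Mn)}$. Now use $T\le3Mn$ and $4\sqrt{15}<16$. $\square$

## C Proof for Convex Optimization

### C.1 One phase

Fix a phase of rule C. Let $y_0,\ldots,y_n$ be its iterates and $S_0,\ldots,S_n$ its active sets. Let $p_t=y_t+h\mathbf 1_{F_t}$ be the first query of step $t$. Define
$$a_t=\sum_{j\in S_t}|g_j(y_t)|,\qquad e_t=\tfrac12Lh^2\big(|S_{t-1}|-|S_t|\big),\qquad b_t=f(y_{t-1})-f(y_t)+e_t.$$
All derivatives appearing in $a_t$ are negative. Put $w_t=b_t+e_t$ and $W=\sum_tw_t$. Since $h^2|S_0|=\rho^2$,
$$\sum_te_t\le L\rho^2/2,\qquad W\le f(y_0)-f(y_n)+L\rho^2. \tag{9}$$

**Lemma C1.** *For $1\le t\le u\le n$,*
$$b_t\ge ha_t+\frac{\|g(y_t)-g(y_{t-1})\|^2}{2L},\qquad D_f(y_u,y_t)\le\sum_{t<v\le u}e_v+(u-t)ha_t.$$

**Proof.** For $j\in F_t'$ we have $g_j(p_t)<0\le g_j(y_t)$. Since $F_t$ and $F_t'$ are disjoint,
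$$h\sum_{j\in F_t'}g_j(y_t)\le h\sqrt{|F_t'|}\,L\|p_t-y_t\|=Lh^2\sqrt{|F_t||F_t'|}\le e_t.$$
The step is $y_t-y_{t-1}=h\mathbf 1_{S_t\cup F_t'}$, so $\langle g(y_t),y_{t-1}-y_t\rangle\ge ha_t-e_t$. Applying (2) to $D_f(y_{t-1},y_t)$ proves the first claim.

In particular $b_v\ge0$, so $f(y_u)-f(y_t)\le\sum_{t<v\le u}e_v$. The vector $y_u-y_t$ is supported on $S_t$ and has entries in $[0,(u-t)h]$. This proves the second claim. $\square$

The next lemma controls all coordinates simultaneously, each at its own worst time.

**Lemma C2.** *Let $V_j$ be the maximum of $|g_j(z)-g_j(y_0)|$ over the queries $z$ of the phase. Then $\|V\|\le9\Lambda\sqrt{LW}$.*

**Proof.** Write $n=2^k$, so that $\Lambda=k+1$. Call an interval $(r,r+\ell]\subseteq(0,n]$ *admissible* if $\ell$ is a power of two and $r$ is a positive multiple of $\ell$.

For such an interval, choose $t\in(r-\ell,r]$ minimizing $a_t$. Lemma C1 gives $\ell ha_t\le\sum_{r-\ell<v\le r}b_v$. For $u\in\{r,r+\ell\}$ we have $u-t\le2\ell$, and therefore
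$$D_f(y_u,y_t)\le2\sum_{r-\ell<v\le r+\ell}w_v.$$
By (2) and the triangle inequality,
$$\|g(y_{r+\ell})-g(y_r)\|^2\le16L\sum_{r-\ell<v\le r+\ell}w_v.$$
For fixed $\ell$, each index $v$ occurs in at most two of these sums. There are $k$ possible lengths. Also $\|g(y_1)-g(y_0)\|^2\le2LW$. Hence the squared gradient increments over $(0,1]$ and all admissible intervals total at most $(32k+2)LW$.

Every interval $(1,u]$ is a disjoint union of at most $2k$ admissible intervals: first use $(1,2],(2,4],\ldots$, and then the binary expansion of the remainder. Apply Cauchy–Schwarz in each coordinate and sum over coordinates:
$$\sum_j\max_u|g_j(y_u)-g_j(y_0)|^2\le(2k+1)(32k+2)LW\le64\Lambda^2LW.$$
For the remaining queries,
$$\sum_j\max_t|g_j(p_t)-g_j(y_t)|^2\le L^2h^2\sum_t|F_t|\le2LW.$$
The claim follows from $8\Lambda+\sqrt2\le9\Lambda$. $\square$

### C.2 Proof of Proposition 3 and Theorem 2

The bound on the values $f(y)$ follows from $b_t\ge0$ and (9). By (9), the nonnegative quantities $W$ of the phases sum to at most $\Gamma$.

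(a) Every coordinate either has $g_j(x)=0$, or starts negative and is nonnegative at some query. Thus $|g_j(x)|$ is at most the sum of $V_j$ over the phases. Lemma C2 and Cauchy–Schwarz give the claim.

(b) We may assume $g(x)\ne0$. For every $t$ and $j$,
$$|g_j(x)|\le\mathbb 1\{j\in S_t\}|g_j(y_t)|+V_j.$$
Hence $\|g(x)\|\le\min_{t\ge1}a_t+\|V\|$. Lemma C1 gives $\min_{t\ge1}a_t\le W/(nh)\le\Gamma/\rho$, because $nh\ge\rho$. Now apply Lemma C2.

(c) The coordinates in $S_n$ move in every step. If $|S_n|>|S_0|/2$, then $\|y_n-y_t\|^2>(n-t)^2\rho^2/2$ for $t<n$. Taking $t=0$ proves the first claim. For the second, choose $t\in[1,n/2]$ minimizing $a_t$. Then $nha_t\le2\sum_vb_v$, and Lemma C1 gives
$$\frac{\mu n^2\rho^2}{16}\le\frac\mu2\|y_n-y_t\|^2\le D_f(y_n,y_t)\le2W\le2\Gamma.$$

For Theorem 2, the average of $\Gamma$ over the $M$ sweeps is at most $\Delta/M+L\rho^2=2L\rho^2$. By (b) and Jensen's inequality, the average gradient norm is at most $(2+9\sqrt2\Lambda)L\rho\le14\Lambda L\rho$. $\square$

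### C.3 Proof of Theorem 3

We describe a stage that reduces a known bound $\delta\le\Delta$ on the gap $f(x)-f^*$ to $\delta/2$. Put $\eta=PL\rho^2$.

**Parameters for (a).** Let $n$ be the least power of two with $n\ge8\sqrt{\kappa P}$. Choose $\rho$ so that $\eta=\delta/(324\Lambda^2\kappa P)$.

**Parameters for (b).** Let $n\ge2$ be the least power of two with $n/\log_2(2n)\ge73PL\bar R^2/\delta$. Choose $\rho=\delta/(51\Lambda PL\bar R)$.

In both cases $\eta\le\delta/2$. For (b) this uses $L\bar R^2\ge\Delta$, which holds because the level set contains a ball of radius $2\sqrt{\Delta/L}$ around a minimizer.

We claim that a sweep starting with gap in $[\delta/4,\delta]$ has $\Gamma\ge2\eta$, and so decreases $f$ by at least $\eta$.

*Suppose every phase halves the active set.* Since $2^P>d$, the sweep ends with $S=\emptyset$. In case (a), $\|\nabla f(x)\|^2\ge\mu\delta/2$. In case (b), convexity gives $\|\nabla f(x)\|\ge\delta/(4\bar R)$. Either way,
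$$\|\nabla f(x)\|^2\ge162\Lambda^2PL\eta.$$
Proposition 3(a) then gives $\Gamma\ge2\eta$.

*Suppose some phase does not halve the active set.* In case (a), Proposition 3(c) gives $\Gamma\ge\mu n^2\rho^2/32\ge2\eta$. In case (b) this situation is impossible. Both endpoints of the phase have gap at most $\delta+\eta/2\le2\Delta$, yet they would be more than $n\rho/\sqrt2\ge\bar R$ apart.

This proves the claim. Any sweep increases $f$ by at most $\eta/2$, so the gaps $E_k$ within the stage satisfy
$$E_{k+1}\le\max\{E_k-\eta,\ \delta/4+\eta/2\}.$$
After $\lceil\delta/\eta\rceil$ sweeps the gap is at most $\delta/2$.

The stage uses at most $(2nP+1)\lceil\delta/\eta\rceil$ queries. This is $O(\kappa^{3/2}P^{5/2}\Lambda^2)$ in case (a) and $O(P^3\Lambda^3(L\bar R^2/\delta)^2)$ in case (b). Run the stages $\delta=\Delta,\Delta/2,\ldots$ while $\delta>\epsilon$. Summing their costs proves both bounds. $\square$
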